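# A Momentum Trust-Region Descent Method with Near-Optimal Complexity for Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated second-order methods build their models at extrapolated points, where the objective may have increased. We show that such points can be avoided at only a logarithmic cost. We propose a momentum trust-region method that solves one sub-problem per iteration and evaluates derivatives only along a sequence of points with non-increasing objective values. Suppose that the objective is convex and that a bound $R$ on the distance to a minimizer is known. Suppose also that the gradient is Lipschitz on a ball of radius $3R$; this constant enters only through logarithms. Up to logarithmic factors, the method reaches accuracy $\epsilon$ in $O(\epsilon^{-2/7})$ evaluations if the Hessian is Lipschitz, in $O(\epsilon^{-1/5})$ if the third derivative is Lipschitz, and in $O(1+(MR)^{2/3})$ if the objective is $M$-quasi-self-concordant. The exponents $2/7$ and $1/5$ are optimal among deterministic methods in high dimension. We also prove that no such result follows from exact minimization over balls alone: in that model, keeping the centers in the initial level set rules out acceleration for deterministic methods.

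## 1 Introduction

We study the problem

$$f^*=\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and convex. A trust-region method minimizes a quadratic model of $f$ over a ball and moves only if the objective decreases. Saavedra and Dalmau [18] add momentum to this scheme while keeping its monotonicity. They build the model at the shifted point

$$\tilde x_k=x_k+\beta_k(x_k-x_{k-1}), \tag{2}$$

after an Armijo test has confirmed that $f(\tilde x_k)\le f(x_k)$. They report large savings in iterations, prove convergence to stationarity under an angle condition on the momentum, and leave complexity open. Their design raises a basic question: can momentum accelerate a second-order method that is never allowed to build a model uphill?

We call an algorithm a *descent method* if the points at which it evaluates gradients or Hessians, taken in order, have non-increasing objective values. Function values may be tested anywhere, and these tests are counted. Returning the best point found so far does not turn an algorithm into a descent method.

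For first-order methods, descent is compatible with acceleration, since the extrapolated point can be chosen by a line search [16]. For second-order methods the two properties have been obtained separately. With a Lipschitz Hessian, the descent methods in [17, 19] need $O(\epsilon^{-1/2})$ iterations. The method of Monteiro and Svaiter [13] needs $\tilde O(\epsilon^{-2/7})$, where $\tilde O$ hides logarithms. The logarithm was removed in [2, 12], and the exponent is optimal [1]. These accelerated methods do not control the objective value at the points where they build models. To our knowledge the same is true of the segment search in [14], the accelerated trust-region methods in [10], and the momentum Newton method in [6].

The table compares our bounds with the best ones we know, omitting logarithms and the constants in the first two rows.

| Convex objective with | Earlier descent methods | Unrestricted methods | This work (descent) |
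|---|---|---|---|
| Lipschitz Hessian | $\epsilon^{-1/2}$ [17, 19] | $\epsilon^{-2/7}$ [2, 12, 13] | $\epsilon^{-2/7}$ |
| Lipschitz third derivative | $\epsilon^{-1/3}$ [7] | $\epsilon^{-1/5}$ [11, 14, 20] | $\epsilon^{-1/5}$ |
| $M$-quasi-self-concordance | $MR$ [5] | $(MR)^{2/3}$ [3, 5] | $(MR)^{2/3}$ |

In the last row, the descent bound of [5] uses the diameter of the level set in place of $R$.

The difficulty is one of scale. An accelerated method takes momentum steps much longer than the radius on which its model is accurate. In a steep valley, a small error in direction sends such a step uphill. We show that the previous displacement is an accurate enough direction whenever a long descent step of nearly the same slope exists. The proof combines convexity with the symmetry of quadratic models.

Our contributions, for convex $f$ with a locally Lipschitz gradient and a known distance bound $R$, are:

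- a descent method that uses the shifted point (2), an Armijo test, and one trust-region sub-problem per iteration;
- a complexity theorem that gives all three rates in the table, and also covers inexact Hessians and bounded positive semidefinite model matrices;
- a variant for exact Hessians that needs no smoothness constant and no knowledge of the class, at the cost of one more logarithm; and
- a lower bound showing that exact ball minimization, used as a black box, cannot be accelerated by a deterministic descent method.

Section 2 presents the method, and Section 3 proves the complexity theorem. Section 4 derives the rates and the lower bound.

## 2 The Algorithm

All norms are Euclidean. Let $x^{\rm in}$ be the starting point and suppose that a minimizer $x^*$ satisfies $\|x^{\rm in}-x^*\|\le R$. Write $\Omega_j$ for the closed ball of radius $jR$ around $x^{\rm in}$, and $P$ for the projection onto $\Omega_1$.

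The method works in stages. A stage receives a tolerance $\eta>0$, an integer $N\ge100$, and a point with $f-f^*\le2\eta$. It aims to return a point with $f-f^*\le\eta$. Its parameters are

$$\theta=\frac R{\sqrt N},\qquad T=\frac1N,\qquad \lambda=\frac{10^{-4}\,\eta}{\theta^2T}. \tag{3}$$

The stage maintains a *target ball* $C=\{w:\|w-c\|\le\theta\}$, whose center $c$ lies in $\Omega_1$. No evaluation is made at $c$. At the current point $x$, with $g=\nabla f(x)\neq0$, define

$$\hat w=c-\theta\frac g{\|g\|},\qquad \gamma=g^\top(x-\hat w)=\max_{w\in C}g^\top(x-w). \tag{4}$$

If $\gamma\le\eta$, the center moves to $P(\hat w)$. Otherwise we perform a trust-region iteration.

Iteration $k$ starts from $x_k$, its gap $\gamma_k$ from (4), and a point $w_k\in C$. It finds by backtracking a step $t_k\le T$ that satisfies the Armijo condition

$$f\big(x_k+t(w_k-x_k)\big)\le f(x_k)-\tfrac14t\gamma_k, \tag{5}$$

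and sets $\tilde x_k=x_k+t_k(w_k-x_k)$. It then obtains a symmetric positive semidefinite matrix $B_k$ at $\tilde x_k$, usually the Hessian, and solves

$$\begin{aligned}s_k=\arg\min_s\quad&\nabla f(\tilde x_k)^\top s+\tfrac12s^\top(B_k+\lambda I)s\\ \text{s.t.}\quad&\|s-t_k(c-w_k)\|\le\theta t_k.\end{aligned} \tag{6}$$

After a translation, this is a standard convex trust-region sub-problem of radius $\theta t_k$. The point $s=0$ is feasible. The updates are

$$x_{k+1}=\tilde x_k+s_k,\qquad w_k^+=w_k+s_k/t_k\in C,\qquad\text{so that}\qquad x_{k+1}=x_k+t_k(w_k^+-x_k). \tag{7}$$

Normally $w_{k+1}=w_k^+$. In that case $\tilde x_{k+1}$ has exactly the form (2), with $\beta_{k+1}=t_{k+1}(1-t_k)/t_k\in(0,2)$. The momentum is reset if the center moves or if its direction is not steep enough.

**Algorithm 1** One stage of the momentum trust-region descent method.

```
Require: x in Ω₂, η > 0, N ≥ 100; θ, T, λ from (3)
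c ← x^in;  t ← T;  j ← 0;  w ← undefined
while j < N do
    g ← ∇f(x);  if g = 0 then return x (success)
    compute ŵ and γ from (4)
    if γ ≤ η then                                 (center move)
        c ← P(ŵ);  j ← j + 1;  w ← undefined
    else                                          (trust-region iteration)
        if w is undefined or gᵀ(x − w) < γ/2 then w ← ŵ
        t ← min{2t, T}
        while (5) fails do t ← t/2
        x̃ ← x + t(w − x)
        obtain B at x̃ and solve (6) for s
        if f(x̃ + s) > f(x̃) then return x̃ (failure)
        w ← w + s/t;  x ← x̃ + s
    end if
end while
return x (success)
```

The complete method starts at $x^{\rm in}$ and runs stages with tolerances

$$\eta_i=2^{-i}R\,\|\nabla f(x^{\rm in})\|,\qquad i=1,2,\dots, \tag{8}$$

each from the output of the previous stage. Convexity gives $f(x^{\rm in})-f^*\le2\eta_1$. Section 4 specifies the values of $N$.

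The shifted point and its Armijo safeguard come from [18]. Unlike that method, ours orients the trust region by the target ball, and its momentum step can be much longer than the radius. The quantity $\gamma$ is the Frank–Wolfe gap [9] over $C$. Minimizing a quadratic model over a contracted copy of a set is the contracting-domain Newton step of Doikov and Nesterov [8]. Moving an auxiliary center along gradients taken at regularized Newton points follows the pattern of [13, 3].

## 3 Convergence analysis

We use three assumptions.

**Assumption 1:** The function $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and it has a minimizer $x^*\in\Omega_1$.

**Assumption 2:** The gradient is $\nu_1$-Lipschitz on $\Omega_3$.

**Assumption 3:** Let $r=4\theta T$. At every $y\in\Omega_2$ with $f(y)\le f^*+2\eta$ a model matrix can be requested, and every matrix $B\succeq0$ that may be supplied there satisfies

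$$\|\nabla f(y+s)-\nabla f(y)-Bs\|\le\frac{s^\top Bs}{400\,r}+\lambda\|s\|\qquad\text{for all }\|s\|\le r. \tag{9}$$

We say that $N$ is *valid for* $\eta$ when Assumption 3 holds. Increasing $N$ decreases $r$ and increases $\lambda$, so it preserves validity. Put

$$\Lambda(\eta)=\log_2\big(2+\nu_1R^2/\eta\big).$$

All constants hidden by $O(\cdot)$ are absolute. An *evaluation* is a request for one function value, gradient or model matrix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and start Algorithm 1 at a point $x\in\Omega_2$ with $f(x)-f^*\le2\eta$.*

*(a) For every $N\ge100$, the algorithm is a descent method and its iterates stay in $\Omega_2$. If it reports success, its output satisfies $f-f^*\le\eta$.*

*(b) If Assumption 3 also holds, it reports success after $O(N\Lambda(\eta)^2)$ iterations and evaluations.*

The proof uses four lemmas. We write $g_k=\nabla f(x_k)$. For each completed iteration, we define its *slope* by

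$$\sigma_k=\frac{f(x_k)-f(x_{k+1})}{t_k}.$$

**Lemma 1.** *Under Assumptions 1 and 2, part (a) of Theorem 1 holds. Moreover,*

$$\frac\eta4\le\frac{\gamma_k}4\le\sigma_k\le\gamma_k\le12\nu_1R^2,\qquad t_k\ge t_{\min}:=\min\Big\{T,\frac\eta{64\nu_1R^2}\Big\}. \tag{10}$$

*Proof.* Since $c\in\Omega_1$ and $\theta\le R$, we have $C\subset\Omega_2$. By (7), all iterates and shifted points lie in $\Omega_2$. Derivatives are requested only at these points, and the two acceptance tests give $f(x_k)\ge f(\tilde x_k)\ge f(x_{k+1})$.

The bound $\sigma_k\ge\gamma_k/4$ follows from (5), and $\gamma_k>\eta$ at every iteration. Convexity gives

$$f(x_k)-f(x_{k+1})\le t_k\,g_k^\top(x_k-w_k^+)\le t_k\gamma_k.$$

Also $\|g_k\|\le3\nu_1R$ and $\Omega_2$ has diameter $4R$, so $\gamma_k\le12\nu_1R^2$.

The reset rule ensures $g_k^\top(x_k-w_k)\ge\gamma_k/2$. Hence

$$f\big(x_k+t(w_k-x_k)\big)\le f(x_k)-\tfrac12t\gamma_k+8\nu_1R^2t^2,$$

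and (5) holds for all $t\le\min\{1,\eta/(32\nu_1R^2)\}$. This proves the bound on $t_k$.

Finally, consider a center move at a point $x$ with $f(x)-f^*>\eta$. Then

$$g^\top(x-x^*)>\eta\ge g^\top(x-c)+\theta\|g\|,$$

so $g^\top(c-x^*)>\theta\|g\|$. It follows that

$$\|P(\hat w)-x^*\|^2\le\|\hat w-x^*\|^2<\|c-x^*\|^2-\theta^2.$$

Initially $\|c-x^*\|^2\le R^2=N\theta^2$, so this cannot occur $N$ times. Thus one of the $N$ center moves is made at a point with $f-f^*\le\eta$, and later values are no larger. □

From now on Assumption 3 is in force. It applies at every $x_k$ and $\tilde x_k$, since the objective never increases along these points. Write

$$D_y(s)=f(y+s)-f(y)-\nabla f(y)^\top s.$$

**Lemma 2.** *If $B\succeq0$ satisfies (9) at $y$, then for $\|s\|\le r$,*

$$\tfrac13s^\top Bs-\tfrac\lambda2\|s\|^2\le D_y(s)\le\tfrac23s^\top Bs+\tfrac\lambda2\|s\|^2. \tag{11}$$

*Consequently, for $\|6d\|\le r$,*

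$$D_y(-6d)\le72\,D_y(d)+54\lambda\|d\|^2. \tag{12}$$

*Proof.* Integrating (9) along the segment from $0$ to $s$ gives

$$\big|D_y(s)-\tfrac12s^\top Bs\big|\le\tfrac1{1200}s^\top Bs+\tfrac\lambda2\|s\|^2,$$

which implies (11). The lower bound in (11) gives $d^\top Bd\le3D_y(d)+\frac32\lambda\|d\|^2$. The upper bound gives $D_y(-6d)\le24\,d^\top Bd+18\lambda\|d\|^2$. Combining them proves (12). □

The next lemma shows that $w_k^+$ almost minimizes the new linearization over $C$. As a result, slopes can increase only very slowly.

**Lemma 3.** *Algorithm 1 never reports failure. For the target ball $C$ used in iteration $k$,*

$$g_{k+1}^\top(w_k^+-w')\le0.01\,\sigma_k\,t_k/T\qquad\text{for all }w'\in C. \tag{13}$$

*If iteration $k+1$ follows without a center move, then*

$$\sigma_{k+1}\le\gamma_{k+1}\le\sigma_k\,(1+0.01\,t_k/T). \tag{14}$$

*Proof.* Both $0$ and $s_k$ are feasible in (6), so $\|s_k\|\le2\theta t_k\le r$. Put $q=s_k^\top B_ks_k$. The optimality condition for (6) is

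$$\big(\nabla f(\tilde x_k)+(B_k+\lambda I)s_k\big)^\top(s'-s_k)\ge0\qquad\text{for all feasible }s'. \tag{15}$$

Taking $s'=0$ and using (11), we obtain

$$f(\tilde x_k+s_k)-f(\tilde x_k)\le-q-\lambda\|s_k\|^2+\tfrac23q+\tfrac\lambda2\|s_k\|^2\le-q/3.$$

So the step is accepted, and $q\le3\sigma_kt_k$.

Let $e=g_{k+1}-\nabla f(\tilde x_k)-(B_k+\lambda I)s_k$. By (9),

$$\|e\|\le\frac q{400\,r}+2\lambda\|s_k\|\le\frac{3\sigma_kt_k}{1600\,\theta T}+4\lambda\theta t_k.$$

For $w'\in C$, the vector $s'=t_k(w'-w_k)$ is feasible, and $s'-s_k=t_k(w'-w_k^+)$. Hence (15) and (3) give

$$g_{k+1}^\top(w_k^+-w')\le2\theta\|e\|\le\frac{t_k}T\Big(\frac{3\sigma_k}{800}+8\cdot10^{-4}\eta\Big).$$

Since $\eta\le4\sigma_k$, this proves (13).

Next, (7) gives $x_{k+1}-w_k^+=\frac{1-t_k}{t_k}(x_k-x_{k+1})$. By convexity,

$$g_{k+1}^\top(x_{k+1}-w_k^+)\le\frac{1-t_k}{t_k}\big(f(x_k)-f(x_{k+1})\big)\le\sigma_k.$$

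Adding (13) and maximizing over $w'$ bounds $\gamma_{k+1}$. Together with (10), this proves (14). □

We now come to the key step. If some direction into the target ball sustains nearly the previous slope, then the momentum direction passes the Armijo test over a comparable length. The algorithm does not need to know the good direction.

**Lemma 4.** *Suppose that iterations $k-1$ and $k$ are not separated by a center move, and that $w_k=w_{k-1}^+$. Suppose also that some $w'\in C$ and $b\in(0,1]$ satisfy*

$$f\big(x_k+b(w'-x_k)\big)\le f(x_k)-0.96\,\sigma_{k-1}b. \tag{16}$$

*Then (5) holds for every $0<t\le\min\{2t_{k-1},T,b/2\}$.*

*Proof.* Write $x=x_k$, $w=w_k$ and $\sigma=\sigma_{k-1}$. By (7),

$$x_{k-1}=x-a(w-x),\qquad a=\frac{t_{k-1}}{1-t_{k-1}}\ge t_{k-1},$$

and $f(x_{k-1})-f(x)=\sigma t_{k-1}\le\sigma a$. Let $p=x+b(w'-x)$, $\tau=t/3$ and $d=\tau(w'-w)$. Then

$$x+d=\Big(1-\frac\tau a-\frac\tau b\Big)x+\frac\tau a\,x_{k-1}+\frac\tau b\,p.$$

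This is a convex combination, because $\tau/a\le2/3$ and $\tau/b\le1/6$. Therefore

$$f(x+d)-f(x)\le\tau\sigma-0.96\,\tau\sigma=0.04\,\tau\sigma.$$

By (13), $-g_k^\top d\le0.01\,\tau\sigma$. Hence $D_x(d)\le0.05\,\tau\sigma$.

We now reflect $d$ through $x$. Since $\|d\|\le2\theta t/3$, we have $\|6d\|\le4\theta T=r$, and (12) applies. Also $\lambda\theta^2t\le10^{-4}\eta\le4\cdot10^{-4}\sigma$. Thus

$$\begin{aligned}f(x-6d)-f(x)&=-6g_k^\top d+D_x(-6d)\\&\le0.06\,\tau\sigma+3.6\,\tau\sigma+24\lambda\theta^2t^2\le1.23\,t\sigma.\end{aligned} \tag{17}$$

Since $2t\le b$, convexity and (16) give

$$f\big(x+2t(w'-x)\big)-f(x)\le-1.92\,t\sigma. \tag{18}$$

The midpoint of the two points in (17) and (18) is $x+t(w-x)$. Consequently,

$$f\big(x+t(w-x)\big)-f(x)\le-0.345\,t\sigma.$$

By (14), $\gamma_k\le1.01\sigma$, so the right-hand side is at most $-t\gamma_k/4$. □

*Proof of Theorem 1.* Only part (b) remains. Write $\Lambda=\Lambda(\eta)$. We group the iterations into epochs, and the epochs into blocks. To bound the length of a block, we apply Lemma 4 with the final point of that same block as the point in (16).

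**Epochs.** Close an epoch as soon as the center moves or the sum of its steps $t_k$ reaches $T$. The steps of an epoch then sum to at most $2T$. At most $N$ epochs are closed by center moves. By (10), an epoch whose steps sum to at least $T$ decreases $f$ by at least $\eta T/4$. The total decrease is at most $2\eta$, so there are at most $8N$ such epochs. Hence there are $O(N)$ epochs.

**Blocks.** Within an epoch, a block starts at an index $i$ and continues for as long as $\sigma_k\ge0.98\,\sigma_i$. The initial slopes of successive blocks decrease by a factor of at least $0.98$. By (10), each epoch contains $O(\Lambda)$ blocks.

Fix a block $\{i,\dots,j\}$. By (14),

$$0.98\,\sigma_i\le\sigma_k\le e^{0.02}\sigma_i\qquad(i\le k\le j). \tag{19}$$

Let $i<k\le j$. Then $\gamma_k\ge\sigma_k\ge0.98\,\sigma_i$, and (13) and (19) give

$$g_k^\top(x_k-w_{k-1}^+)\ge\gamma_k-0.01\,\sigma_{k-1}\ge\gamma_k/2.$$

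So the momentum is not reset at iteration $k$.

All steps have the form $2^{-l}T$ with $l$ a non-negative integer. Moreover $t_{k-1}<T$, since iteration $k-1$ did not close the epoch. The first trial step at iteration $k$ is therefore $2t_{k-1}$. Call $k$ *doubling* if this trial is accepted, and *reducing* otherwise.

**Reducing iterations.** Put $S_k=t_k+\dots+t_j$. We claim that

$$S_k<8t_k\qquad\text{for every reducing }k. \tag{20}$$

Repeated use of (7) gives

$$x_{j+1}=x_k+b(w'-x_k),\qquad b=1-\prod_{l=k}^j(1-t_l),$$

where $w'$ is a convex combination of $w_k^+,\dots,w_j^+$. In particular $w'\in C$. Since $S_k\le2T\le1$, we have

$$S_k/2\le\frac{S_k}{1+S_k}\le b\le S_k.$$

By (19) and the inequality $0.96\,e^{0.02}<0.98$,

$$f(x_k)-f(x_{j+1})\ge0.98\,\sigma_iS_k\ge0.96\,\sigma_{k-1}b.$$

Thus (16) holds. The trial step $2t_k\le\min\{2t_{k-1},T\}$ was rejected, so Lemma 4 forces $2t_k>b/2$. Hence $S_k\le2b<8t_k$, which proves (20).

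**Length of a block.** Let $h=\log_2(T/t_{\min})=O(\Lambda)$. At most $h$ doubling iterations precede the first reducing one. By (20), a reducing iteration is followed in the block by at most two consecutive doubling iterations, since $1+2+4+8>8$.

Again by (20), each reducing iteration satisfies $S_k-t_k<\frac78S_k$. The sequence $S_k$ is decreasing and lies in $[t_{\min},2T]$, so there are $O(1+h)$ reducing iterations. Each block therefore has $O(\Lambda)$ iterations, and the stage has $O(N\Lambda^2)$.

**Evaluations.** An iteration uses two gradients, one matrix, two function values, and one more function value for each halving of $t$. The step at most doubles between iterations and never falls below $t_{\min}$. Hence the total number of halvings is at most the number of iterations plus $h$. Center moves reuse the current gradient. By Lemma 3 there is no failure, so the stage ends in success within the stated bound. □

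## 4 Rates and a lower bound

**Rates for specific models.** We now verify Assumption 3 in four settings. Each hypothesis is required only on $\Omega_3$. Norms of higher derivatives are multilinear operator norms.

1. The matrices satisfy $0\preceq B\preceq\nu_2I$.
2. The Hessian is $L_2$-Lipschitz, and the matrices satisfy $B\succeq0$ and $\|B-\nabla^2f(y)\|\le\delta$.
3. The third derivative is $L_3$-Lipschitz, and $B=\nabla^2f(y)$.
4. The function is $C^3$ and $M$-quasi-self-concordant, that is, $|D^3f(y)[u,s,s]|\le M\|u\|\,s^\top\nabla^2f(y)s$ for all $u$ and $s$, and $B=\nabla^2f(y)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\epsilon>0$, and put $\Lambda=\Lambda(\epsilon)$. Run Algorithm 1 with the tolerances (8). In each stage, use the least integer $N\ge100$ that satisfies the condition in the table. The resulting descent method finds a point with $f-f^*\le\epsilon$ in*

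$$O\big((\Lambda+K)\Lambda^2\big)$$

*evaluations and trust-region sub-problems, where $K$ is as follows.*

| Setting | Condition on $N$ | $K$ |
|---|---|---|
| 1 | $N^2\ge10^4(\nu_1+\nu_2)R^2/\eta$ | $\big((\nu_1+\nu_2)R^2/\epsilon\big)^{1/2}$ |
| 2 | $N^2\ge2\cdot10^4\delta R^2/\eta$ and $N^{7/2}\ge4\cdot10^4L_2R^3/\eta$ | $(\delta R^2/\epsilon)^{1/2}+(L_2R^3/\epsilon)^{2/7}$ |
| 3 | $N^5\ge10^7L_3R^4/\eta$ | $(L_3R^4/\epsilon)^{1/5}$ |
| 4 | $N^{3/2}\ge1600MR$ | $(MR)^{2/3}\Lambda$ |

*Proof.* Recall that $r=4RN^{-3/2}$ and $\lambda=10^{-4}\eta N^2/R^2$. Since $N\ge100$, we have $200r\le R$, so all points used below lie in $\Omega_3$. Fix $y\in\Omega_2$ and $\|s\|\le r$. Let $E$ denote the left-hand side of (9), and put $q=s^\top Bs$.

In setting 1, $E\le(\nu_1+\nu_2)\|s\|$. In setting 2, $E\le(\delta+L_2r/2)\|s\|$. In both cases the stated conditions give $E\le\lambda\|s\|$.

In setting 3 we use a standard consequence of convexity, which also underlies [15, 7]. For a unit vector $u$ and $\tau=\pm200r$,

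$$0\le s^\top\nabla^2f(y+\tau u)s\le q+\tau D^3f(y)[u,s,s]+\tfrac12L_3\tau^2\|s\|^2.$$

Hence $\|D^3f(y)[s,s]\|\le q/(200r)+100L_3r\|s\|^2$. Taylor's formula now gives

$$E\le\tfrac12\|D^3f(y)[s,s]\|+\tfrac16L_3\|s\|^3\le\frac q{400r}+51L_3r^2\|s\|.$$

The condition on $N$ implies $51L_3r^2\le\lambda$.

In setting 4, the condition on $N$ means $Mr\le1/400$. The function $\varphi(\tau)=s^\top\nabla^2f(y+\tau s)s$ satisfies $|\varphi'|\le Mr\varphi$, so $\varphi\le2q$ on $[0,1]$. Therefore

$$E\le M\int_0^1(1-\tau)\varphi(\tau)\,d\tau\le Mq\le\frac q{400r}.$$

Thus $N$ is valid in every case. By Theorem 1 and induction, stage $i$ starts with error at most $2\eta_i$ and ends with error at most $\eta_i$. Since $\|\nabla f(x^{\rm in})\|\le\nu_1R$, only $O(\Lambda)$ stages are needed, and each has $\eta_i\ge\epsilon/2$. Summing $O(N\Lambda^2)$ over the stages proves the result. In settings 1–3, the terms that depend on $\eta_i$ form geometric series. □

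Arjevani, Shamir and Shiff [1] show that, in sufficiently high dimension, no deterministic method improves the exponent $2/7$ in setting 2 with $\delta=0$, or the exponent $1/5$ in setting 3. The latter holds even if third derivatives are supplied. For these two classes, descent therefore costs at most logarithmic factors. Unrestricted methods with inexact Hessians are studied in [4].

Setting 1 includes quasi-Newton matrices, provided that they remain positive semidefinite and bounded. Descent also localizes the constants. Assumption 3 concerns only the current level set, so in setting 2 a stage needs the bounds $L_2$ and $\delta$ only within distance $r$ of $\Omega_2\cap\{f\le f^*+2\eta\}$.

**Unknown smoothness.** The success certificate in Theorem 1(a) is correct for every $N$. This allows a search over $N$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $f$ be $C^2$, and use exact Hessians. There is a descent method whose only inputs are $x^{\rm in}$ and $R$, with the following property. For every $\epsilon>0$ and each of settings 1–4 that applies, with $\nu_2=\nu_1$ and $\delta=0$, it finds a point with $f-f^*\le\epsilon$ in $O((\Lambda+K)\Lambda^3)$ evaluations.*

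*Proof.* For each tolerance $\eta_i$, proceed in rounds $j=0,1,\dots$. In round $j$, run Algorithm 1 with $N=100\cdot2^l$ for $l=0,\dots,j$. Interrupt each run after $2^j$ passes through its main loop, and start the next run from the current point. At the first success, move to $\eta_{i+1}$. By Theorem 1(a), this is a descent method, and every run starts in $\Omega_2$ with error at most $2\eta_i$.

Let $N_*$ be the least valid value in this grid, and write $\Lambda_i=\Lambda(\eta_i)$. By Theorem 1(b), success occurs no later than a round $J$ with $2^J=\Theta(N_*\Lambda_i^2)$. Setting 1 always applies to exact Hessians, so $\log N_*=O(\Lambda_i)$ and $J=O(\Lambda_i)$.

The bound on $t_k$ in Lemma 1 does not require validity. Hence a run in round $j$ uses $O(2^j+\Lambda_i)$ evaluations. The stage therefore costs

$$O(J2^J+J^2\Lambda_i)=O(N_*\Lambda_i^3).$$

Finally, $N_*$ is at most twice the value prescribed by any applicable row of Theorem 2. Summing over the stages as before completes the proof. □

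**Why the quadratic model matters.** Trust-region steps are often idealized by a *ball oracle*. Given a center $y$, it returns a minimizer of $f$ over the unit ball around $y$. We let it also return the gradients at $y$ and at that minimizer. For smooth convex functions, $\tilde O(R^{2/3})$ such calls suffice [3]. One might hope to deduce our results by safeguarding this scheme. The next proposition rules that out, even if the centers are only required to stay in the initial level set. Its proof uses the usual resisting-oracle technique, as in [1].

**Proposition 1.** *Let $K\ge1$ and $Q\ge0$ be integers, and let $n\ge Q+3K+3$. Consider a deterministic algorithm that starts at $0\in\mathbb R^n$. Suppose that it requests at most $Q$ function values, at arbitrary points, and makes at most $K$ ball calls, at centers $y$ with $f(y)\le f(0)$. Then there are a convex function with Lipschitz gradient and a minimizer of norm at most $6K$, and correct oracle answers, for which the output $x$ satisfies*

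$$f(x)-f^*\ge\tfrac18\big(f(0)-f^*\big).$$

*Proof.* Write points as $(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$. For orthonormal vectors $a_0,\dots,a_K$, define

$$f(\tau,z)=(\tau-4K)^2+16K^2\sum_{i=0}^K\big(\tau-2i-\sqrt{K+1}\,a_i^\top z\big)_+^2.$$

This function is convex and has a Lipschitz gradient, and $f(0)=16K^2$. It vanishes at $\tau=4K$, $z=4K(K+1)^{-1/2}\sum_ia_i$. That point has norm $4\sqrt2K\le6K$.

We choose the $a_i$ during the run. Number the ball calls from zero. At call $k$, choose $a_k$ orthogonal to the earlier $a_i$ and to the $z$-components of all points queried or returned so far, including the present center. Choose the remaining vectors in the same way after the output is announced, making them orthogonal to its $z$-component as well. The dimension is large enough for these choices. A function value can always be answered consistently, by setting $a_i^\top z=0$ for each vector not yet chosen.

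At call $k$ the center satisfies $a_k^\top z=0$ and $f\le16K^2$. Hence its first coordinate is at most $2k+1$, and $\tau\le2k+2$ throughout the ball. Return a minimizer over the ball of the function obtained by deleting the terms with $i>k$. At this point and at the center, the deleted terms vanish together with their gradients. Since those terms are non-negative everywhere, the answer is correct for $f$.

The output satisfies $a_K^\top z=0$, so its value is at least

$$(\tau-4K)^2+16K^2(\tau-2K)_+^2.$$

If $\tau\le2K+\frac12$, the first term is at least $\frac94K^2$. Otherwise the second is at least $4K^2$. In both cases the value exceeds $f(0)/8$. □

A deterministic descent method thus needs $\Omega(R)$ ball calls in high dimension. In the example, a low point on one side of an iterate says nothing about its reflection on the other side. Inequality (12) supplies exactly this missing information when a quadratic model is accurate.

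**Limitations.** The results require convexity and a valid bound $R$. They apply to Algorithm 1 and do not give a rate for the unmodified method of [18]. The analysis uses the optimality condition (15), which Cauchy decrease or a dogleg step does not guarantee. Our bounds carry logarithmic factors that the unrestricted methods of [2, 12] avoid. The numerical constants were chosen to simplify the proofs, and we report no experiments.

## 5 Conclusion

For convex problems, the Armijo safeguard of a momentum trust-region method is compatible with acceleration. A method that differentiates only at descent points attains, up to logarithms, the optimal rates under a Lipschitz Hessian or a Lipschitz third derivative. It also attains the accelerated rate for quasi-self-concordant functions. The reason is that a rejected momentum step can occur only shortly before the slope drops or the epoch ends, so rejections cannot slow the method for long.

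**Future work.** Three questions remain open. The first is whether descent forces any logarithmic loss at all. The second is whether Lemma 4 has a counterpart for structured non-convex functions, where the convex combinations in its proof are no longer available. The third is whether sub-problem solvers as cheap as the dogleg method can retain the accelerated rates.
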